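# On the Square-Root Regret of K-Max Bandits with Dependent Outcomes and Second-Price Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a continuous $K$-Max bandit, a learner selects $K$ of $N$ arms and sees one value together with the index of the winner. Existing guarantees against the exact optimum that avoid enumerating subsets need independent outcomes, and they need the observed value to be the winner's own. We relax each requirement.

For dependent outcomes with a known smooth copula and arbitrary unknown continuous marginals, our algorithm `Race-UCB` has regret $\widetilde O(LK^2\sqrt{NT})$, where $L$ measures the smoothness. This is optimal in $N$ and $T$ up to logarithms. For second-price auctions with arbitrary independent continuous bids, where only the price and the winner are revealed, it has regret $\widetilde O(K^4N\sqrt T)$.

Both results rest on one finite-sample inequality for dependent competing risks. That inequality also estimates asymmetric second-price auctions from polynomially many passive observations, and gives $\widetilde O(\sqrt T)$ regret for reserve pricing with asymmetric bidders whose densities are bounded above and below.

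## 1 Introduction

Combinatorial bandits model repeated decisions in which the learner chooses a set of arms and earns a function of their outcomes. In *$K$-Max bandits* that function is the maximum. Typical examples are replicating a job on $K$ servers and inviting $K$ bidders to an auction.

Chen et al. (2025) introduced the continuous problem with value-index feedback. They proved $\widetilde O(T^{3/4})$ regret against the best subset for independent outcomes with bi-Lipschitz distribution functions.

Both examples lead beyond that model. Servers share networks and workloads, so their latencies are dependent. Many auctions are second-price or ascending, so the seller earns the second-highest bid and never sees the highest.

In either case the likelihood no longer separates across arms. Identification results for these observation schemes are classical (Meilijson, 1981; Zheng and Klein, 1995; Athey and Haile, 2002). Regret minimization needs more: confidence bands of width $n^{-1/2}$, uniform over the unknown distributions and polynomial in $K$.

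We obtain such bands by treating both problems as a *race*, in which an unknown monotone curve is observed through the partial derivatives of a known submodular function.

**Contributions.**

**(i)** We prove a distribution-free confidence band for every race with a smooth potential (Theorem 5).

**(ii)** We obtain $\widetilde O(LK^2\sqrt{NT})$ regret for dependent $K$-Max bandits (Theorem 7). This covers every nonsingular Gaussian copula. The copula must be known: otherwise the regret is $\Omega(N^{K/2}\sqrt T)$ for fixed $K$ (Theorem 8).

**(iii)** We show that a second-price auction is a race whose potential does not depend on the bidders. This gives an estimation bound polynomial in $K$ (Theorem 10), and $\sqrt T$ regret both for bidder selection (Theorem 12) and for reserve pricing (Theorem 13).

**Notations.** The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum, and $e_i$ is a unit vector. The vector $u_A$ equals $u$ on $A$ and zero elsewhere. We write $\ell(y)=\log\frac y{1-y}$, and call $\max_i|\ell(u_i)-\ell(v_i)|$ the *logit distance* between $u$ and $v$. The notation $\widetilde O$ hides logarithmic factors.

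## 2 Related Works

**Value–Index Feedback.** Wang et al. (2023) obtain $\sqrt T$ regret for independent outcomes with finite support. Chen et al. (2025) treat independent continuous outcomes and obtain $\widetilde O(N^{1/4}K^{5/4}T^{3/4})$ for a fixed bi-Lipschitz constant. Their paper is our starting point.

**Full-Bandit Feedback.** Simchowitz et al. (2016) show that unknown dependence can force a learner to examine all $\binom NK$ subsets. Positive results for general outcomes use weaker benchmarks, namely a $(1-1/e)$ fraction of the optimum (Pasteris et al., 2024) or the best single arm (Guan, 2026).

**Semi-Bandit Feedback.** If every selected outcome is seen, monotone rewards of independent arms admit $\sqrt T$ regret (Chen et al., 2016; Hu and Ghuge, 2026). Those methods use direct samples from each arm.

**Winner–Price Feedback.** Meilijson (1981), Athey and Haile (2002) and Komarova (2013) identify asymmetric bid distributions through a system of differential equations. We use the same system.

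Cherapanamjeri et al. (2022) estimate the distributions on their whole support from $(1/\varepsilon)^{O(K)}$ auctions, under density bounds. Their polynomial guarantee for second-price auctions requires intervening in the auction.

For reserve pricing, $\sqrt T$ regret is known for identically distributed bidders (Cesa-Bianchi et al., 2015), and when the winning bid is observed (Cesa-Bianchi et al., 2017).

**Dependent Competing Risks.** Marginals cannot be identified from a fixed set of arms without information on their dependence (Tsiatis, 1975). Our point estimator is a version of the copula-graphic estimator of Zheng and Klein (1995). Rivest and Wells (2001) analyzed that estimator asymptotically for Archimedean copulas. The Kaplan–Meier inequality of Bitouzé et al. (1999) is the independent-case precedent for our bands.

Our proof is guided by the principle that order-preserving conservative dynamics contract in $L^1$ (Crandall and Tartar, 1980). Bansil and Kitagawa (2020) prove a related stability bound in optimal transport.

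## 3 Formulation

There are $N$ arms. Outcome vectors $X\in[0,1]^N$ are i.i.d. over $T\ge3$ rounds. Their marginal distribution functions $F_i$ are unknown and continuous, and need not have densities.

In round $t$ the learner chooses $S_t$ from a known family $\mathcal S$ of $K$-subsets, where $K\ge2$. It observes its reward and the winner $I=\arg\max_{i\in S_t}X_i$. We study two models.

- **Dependent $K$-Max.** The reward is $\max_{i\in S_t}X_i$. The copula $C$, which is the joint distribution function of $(F_i(X_i))_i$, is known.
- **Second price.** The coordinates of $X$ are independent. The reward is the second-largest outcome in $S_t$.

Let $f_S(x)$ be the probability that the reward of $S$ exceeds $x$. The mean reward is $r(S)=\int_0^1f_S(x)\,dx$, and the regret is
$$\mathcal R(T)=T\max_{S\in\mathcal S}r(S)-\mathbb E\sum_{t=1}^Tr(S_t).$$

## 4 Challenges and Resolution

### 4.1 Per-arm conditional frequencies

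Earlier algorithms count how often an arm wins near $x$ among the rounds whose maximum is at most $x$. Under independence, the other arms cancel from this ratio. Under dependence they do not. In a second-price auction, we do not even see who submitted the observed value.

*Resolution.* We estimate all coordinates together. Each observation advances one coordinate by a fixed amount of a known potential.

### 4.2 Inverting the identifying equations

The identifying differential equations divide by winning probabilities, which may vanish. A direct Grönwall argument then exponentiates large coefficients.

*Resolution.* Submodularity controls the propagation of error. A martingale argument controls the noise, however often the estimated curve crosses the true one.

### 4.3 Sharing information between actions

An action can reveal very little about its individual arms. If one bidder always wins, for example, only the product of the other distribution functions is identified.

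*Resolution.* We prove that, at each value $x$ and each precision, an optimistic prediction can be substantially wrong only $\widetilde O(LN)$ times.

**Preview of our approach.** Section 5 develops the estimator and the algorithm for dependent outcomes. Section 6 applies them to auctions. Full proofs are in the appendices.

## 5 Algorithm for K-Max Bandits with Dependent Outcomes

Let $C_S$ denote the marginal of $C$ on $S$.

**Assumption 1.** Each $C_S$ with $S\in\mathcal S$ is continuously differentiable on $(0,1)^S$, with positive partial derivatives. For some $L\ge1$, every function $\log\log(e/\partial_iC_S)$ is $L$-Lipschitz in logit distance.

This is a multiplicative variant of the derivative condition in Segers (2012). It allows unbounded copula densities and does not restrict the marginals.

**Lemma 2.** Assumption 1 holds with:

- $L=1$ under independence;
- $L=1+2\vartheta$ for the Clayton copula with parameter $\vartheta>0$;
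- $L=3\sqrt{K/\lambda_{\min}}$ for a Gaussian copula whose correlation matrix has least eigenvalue $\lambda_{\min}>0$.

### 5.1 The Reduction to a Race

**Definition 3.** For $L\ge1$, a continuous nondecreasing function $H:[0,1]^K\to[0,1]$ is an *$L$-potential* if:

- **(H1)** $H(0)=0$ and $H(u)\ge\max_iu_i$.
- **(H2)** $H(v'\vee z)-H(v\vee z)\le H(v')-H(v)$ for all $z$ and all $v\le v'$.
- **(H3)** On the open cube, the derivatives $g_i=\partial_iH$ exist, lie in $[0,1]$, and are $L$-Lipschitz in logit distance.

Let $u:[0,1]\to[0,1]^K$ be continuous and nondecreasing, with $u(0)=0$. A random pair $(\tau,I)\in[0,1]\times[K]$ is an *$H$-race with curve $u$* if $\mathbb P(\tau\le s)=H(u(s))$ for all $s$, and
$$\mathbb P(s<\tau\le s',\ I\in A)\le H(u(s)\vee u_A(s'))-H(u(s))\tag{1}$$
for all $s<s'$ and $A\subseteq[K]$.

**Lemma 4.** Under Assumption 1, $H_S(u)=1-C_S(\mathbf 1-u)$ is an $L$-potential. The pair $(1-\max_{i\in S}X_i,\ I)$ is an $H_S$-race with curve $u_i(s)=1-F_i(1-s)$.

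### 5.2 `Race-UCB`: The Optimistic Algorithm

Section 5.3 turns $n$ observations of a race into bands $\underline u\le u\le\bar u$ with precision
$$\eta(n)=72K\sqrt{2L\Lambda/n},$$
where $\Lambda$ is a confidence parameter.

The algorithm maintains optimistic tail functions $\bar f_S$. In the dependent model, let $b_i(x)$ be the smallest value of $\bar u_i(1-x)$ obtained so far for arm $i$, initially $1$. We set $\bar f_S(x)=H_S((b_i(x))_{i\in S})$.

> **Algorithm 1: `Race-UCB`$(\kappa,d)$**
>
> Set $\Lambda=\log(6KT^2)$, $\varepsilon_j=\kappa\,\eta(4^j)$ and $J=\max\{0,\lceil\log_4(T/d)\rceil\}$. Repeat the following episode until round $T$.
>
> 1. Choose $S\in\arg\max_{S\in\mathcal S}\int_0^1\bar f_S$, and store $f^\circ=\bar f_S$.
> 2. For levels $j=0,\dots,J$:
>    - Play $S$ for a batch of $4^j$ rounds. Compute bands from this batch and update $\bar f$.
>    - Let $\hat f$ be the empirical tail function of the batch's rewards. End the episode if $\{x:f^\circ(x)-\hat f(x)>2\varepsilon_j\}$ has Lebesgue measure at least $2^{j-J}$.

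Step 1 is an offline optimization problem, which is NP-hard in general (Mehta et al., 2020). Our guarantees concern regret rather than running time. With an $\alpha$-approximate oracle, the same proofs bound the regret against $\alpha$ times the optimum.

### 5.3 The Race Estimator

If $\eta(n)\ge1$, return the bands $0$ and $1$. Otherwise put $m=n/2$ and $a=\eta(n)/8$. Draw $n'\sim\mathrm{Poisson}(m)$ and keep the first $n'$ observations. If $n'>n$, again return $0$ and $1$.

Start from $\hat u=\mathbf 1/m$ and process the kept observations in increasing order of $\tau$. At an observation with winner $i$, raise $\hat u_i$ until either $H(\hat u)$ has increased by $1/m$ or $\hat u_i=1-1/m$. Let $\hat u(s)$ be the state after all observations with $\tau\le s$.

The upper band is
$$\bar u_i(s)=\max\{y\in[0,1]:H(\hat u(s)\vee ye_i)\le H(\hat u(s))+a\}.$$

For the lower band, let $s_1<s_2<\cdots$ be the times at which $i$ wins, and let $k=\lceil3am\rceil$. Suppose $p$ of these times are at most $s$. Set $\underline u_i(s)=\hat u_i(s_{p-k})$ if $p>k$, and $\underline u_i(s)=0$ otherwise.

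**Theorem 5.** Let $\Lambda\ge\max\{1,\log n\}$ and $\eta=\eta(n)$. Consider any race with an $L$-potential. With probability at least $1-(2K+5)e^{-\Lambda}$, for all $s$ and $i$ we have $\underline u_i(s)\le u_i(s)\le\bar u_i(s)$ and
$$H(u(s)\vee\bar u_i(s)e_i)-H(u(s))\le\eta,\tag{2}$$
$$\mathbb P\big(I=i,\ \tau\le s,\ u_i(\tau)>\underline u_i(s)\big)\le\eta,\tag{3}$$
$$H(u(s))-H(\underline u(s))\le K\eta.\tag{4}$$
The probability in (3) is over a fresh observation.

The proof tracks $H(\hat u\vee u)-H(u)$. By (H2), only sampling noise in the coordinates with $\hat u_i>u_i$ can increase this quantity. To handle crossings, we average over small shifts of $\hat u$, as in the smoothing proof of Tanaka's formula.

### 5.4 Regret Analysis and Discussion

Let $\mathcal E$ be the event that, in every completed batch, the conclusions of Theorem 5 hold and $\|\hat f-f_S\|_\infty\le\eta$. Call an episode *$(x,j)$-significant* if it completes level $j$ and $f^\circ(x)>f_S(x)+\varepsilon_j$.

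**Lemma 6.** Let $\kappa,d\ge1$. Suppose that on $\mathcal E$:

1. $\bar f_S\ge f_S-K/T$ for all $S$ at all times;
2. for each $x$ and $j$, at most $d$ episodes are $(x,j)$-significant.

Then $\mathcal R(T)=O(\varepsilon_0\sqrt{dT}\log T)$.

**Theorem 7.** Under Assumption 1, `Race-UCB` with $\kappa=9K$ and a suitable $d=O(NL\log^2T)$ satisfies, for all continuous marginals,
$$\mathcal R(T)=\widetilde O\big(LK^2\sqrt{NT}\big).$$

**Comparison to prior works.** Relative to Chen et al. (2025), Theorem 7 allows dependence, removes the density bounds, and replaces $T^{3/4}$ by $\sqrt T$. Its exponent of $K$ is larger.

**Discussion on the regret order.** The following lower bounds hold even if every selected outcome is observed.

**Theorem 8.** Let $\mathcal S$ contain all $K$-subsets, with $N\ge2K$. There is $c_K>0$ such that:

1. In either model, every algorithm has worst-case regret at least $c_K\sqrt{NT}$ on independent outcomes when $T\ge N$.
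2. If the copula is unknown, every $K$-Max algorithm has worst-case regret at least $c_K\sqrt{\binom NKT}$ when $T\ge\binom NK$. This holds with uniform marginals and $L=3$.

## 6 Square-Root Regret under Second-Price Rewards

Fix a set $S$ of $K$ bidders. The highest bid competing with bidder $i$ has distribution function
$$U_i(x)=\prod_{j\in S\setminus\{i\}}F_j(x).$$
The price is the smallest of these $K$ dependent competing bids, and the winner is the index attaining that minimum. This suggests a race with curve $U$.

For $u\in(0,1)^K$, define
$$M(u)=\max_{|A|\ge2}\Big(\prod_{i\in A}u_i\Big)^{1/(|A|-1)},\qquad H(u)=M(u)+\sum_i(u_i-M(u))_+.\tag{5}$$

**Lemma 9.** The function $H$ extends continuously to a $3$-potential. The price and the winner form an $H$-race with curve $U$. Moreover, for $y\ge U_i(x)$,
$$H(U(x)\vee ye_i)-H(U(x))\ge(1-F_i(x))(y-U_i(x)).\tag{6}$$

**Theorem 10.** Observe the prices and winners of $n$ second-price auctions among $K$ independent bidders with continuous distributions. With probability at least $1-\delta$, the bands contain $U$ and satisfy
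$$\max_i\sup_x\,(1-F_i(x))\big(\bar u_i(x)-\underline u_i(x)\big)\le2\eta(n)=O\Big(K\sqrt{\tfrac{\log(Kn/\delta)}n}\Big).\tag{7}$$

Suppose in addition that the densities lie in $[1/B,B]$ and that $\prod_iF_i(p)\ge\gamma$. Then $\widetilde O(K^2B^4\gamma^{-2}\varepsilon^{-4})$ auctions suffice to estimate every $F_i$ within $\varepsilon$ on $[p,1]$.

To share information between sets, write $F_i(x)=e^{-\lambda_i}$. Define
$$U_{S,i}(\lambda)=\exp\Big(-\sum_{j\in S\setminus\{i\}}\lambda_j\Big),\qquad\varphi_S(\lambda)=1-H(U_S(\lambda)).$$
Thus $\varphi_S$ is the probability that at least two bids in $S$ exceed $x$.

Let $\mathcal P(x)$ be the polytope of all $\lambda\in[0,\log T]^N$ such that, for every completed batch on a set $S$ and every $i\in S$,
$$\underline u_i(x)\le U_{S,i}(\lambda)\le\max\{\bar u_i(x),1/T\}.$$
We run Algorithm 1 with $\bar f_S(x)=\max_{\lambda\in\mathcal P(x)}\varphi_S(\lambda)$, or with $\bar f_S(x)=1$ if the polytope is empty. The next lemma lets us linearize this maximization.

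**Lemma 11.** The function $\sqrt{\varphi_S}$ is concave on $[0,\infty)^N$.

**Theorem 12.** In the second-price model, `Race-UCB` with suitable $\kappa=\widetilde O(K^3\sqrt N)$ and $d=O(N\log T)$ satisfies, for all continuous bid distributions and every family $\mathcal S$,
$$\mathcal R(T)=\widetilde O\big(K^4N\sqrt T\big).$$

The same estimator applies when the seller chooses a reserve price.

**Theorem 13.** Consider $K$ fixed independent bidders with possibly different densities in $[1/B,B]$ on $[0,1]$. The seller posts a common reserve. It observes whether a sale occurs and, if so, the winner and the payment. Some algorithm has regret $\widetilde O(K^2B^3\sqrt T)$ against the best reserve.

## 7 Conclusion and Future Work

One value and one index per round suffice for square-root regret, both for dependent maxima with a known smooth copula and for second-price rewards. In each case the reason is a submodular potential that controls estimation error.

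**Future Directions.** Theorem 12 is a factor $\sqrt N$ above the lower bound, and we have not optimized the powers of $K$. We also leave open higher order statistics, nonsmooth copulas, and copulas with unknown parameters.

## Appendix A. Omitted Proofs in Section 5

### A.1 Copulas and Races

**Proof of Lemma 2.** Write $g=\partial_iC_S(v)$. It suffices to show that the gradient of $\log g$, taken in logit coordinates, has $\ell_1$-norm at most $L\log(e/g)$.

*Independence.* Here $g=\prod_{j\ne i}v_j$, and the norm is $\sum_{j\ne i}(1-v_j)\le\log(1/g)$.

*Clayton.* Here $g=(1+R)^{-1-1/\vartheta}$ with $R=v_i^\vartheta\sum_{j\ne i}(v_j^{-\vartheta}-1)$. The gradient of $\log R$ has norm at most
$$\vartheta+\max_j\frac{\vartheta(1-v_j)}{1-v_j^\vartheta}\le1+2\vartheta.$$
The claim follows from $R/(1+R)\le\log(1+R)$.

*Gaussian.* Put $z_j=\Phi^{-1}(v_j)$. Then $g=\mathbb P(W\le z_{-i}-\varrho z_i)$, where $\|\varrho\|_\infty\le1$ and $W\sim\mathcal N(0,\Sigma)$ with $\Sigma\succeq\lambda_{\min}I$.

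Moving the threshold in direction $h$ changes $g$ at rate $-\mathbb E[\langle\Sigma^{-1}W,h\rangle\mathbf 1_E]$, where $E$ is the event defining $g$. By Jensen's inequality and the Gaussian moment generating function, this rate has absolute value at most $g\sqrt{2\log(1/g)}\,\|h\|_2/\sqrt{\lambda_{\min}}$.

The Mills ratio bound gives $dz_j/d\ell(v_j)\le\sqrt{\pi/2}$. A direction of unit logit norm therefore has $\|h\|_2\le3\sqrt K$. Finally, $\sqrt{2\log(1/g)}\le\log(e/g)$. ∎

**Proof of Lemma 4.** With $V_i=F_i(X_i)$, we have
$$H_S(u)=\mathbb P(\exists i\in S:V_i>1-u_i).$$
This is the probability of a union, which gives continuity, monotonicity, (H1) and (H2). Property (H3) follows from Assumption 1, because $y\mapsto\exp(1-e^y)$ is $1$-Lipschitz on $[0,\infty)$.

Put $\tau_i=1-X_i$, so that $\tau=\min_i\tau_i$ and $\mathbb P(\tau\le s)=H_S(u(s))$. The right side of (1) is the probability that $\tau>s$ and $\tau_i\le s'$ for some $i\in A$. This event contains the event on the left. ∎

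### A.2 Increments along a Race

**Lemma 14.** For every $w\in[0,1]^K$ and $s<s'$,
$$H(u(s')\vee w)-H(u(s)\vee w)\le\mathbb P(s<\tau\le s',\ u_I(\tau)>w_I),$$
$$H(u(s')\wedge w)-H(u(s)\wedge w)\ge\mathbb P(s<\tau\le s',\ u_I(\tau)\le w_I).$$

**Proof.** Split the interval at the points $\sup\{y:u_i(y)\le w_i\}$. We may then assume that $A=\{i:u_i(y)\le w_i\}$ is constant for $y\in(s,s']$. Put $q=u(s)\vee u_A(s')$.

Apply (H2) with $(v,v',z)=(q,u(s'),w)$. The first left side is at most $H(u(s'))-H(q)$. By (1), this is at most $\mathbb P(s<\tau\le s',I\notin A)$.

Apply (H2) with $(v,v',z)=(u(s)\wedge w,u(s')\wedge w,u(s))$. The second left side is at least $H(q)-H(u(s))$. By (1), this is at least $\mathbb P(s<\tau\le s',I\in A)$. ∎

### A.3 Proof of Theorem 5

Assume $\eta<1$, since otherwise the claims are trivial. Put
$$\alpha=K\sqrt{L\Lambda/m},\qquad\rho=\sqrt{\Lambda/(Lm)}\le1,$$
so that $a=9\alpha$. The event $n'>n$ has probability at most $e^{-n/6}\le e^{-\Lambda}$.

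We analyze the estimator on the first $n'$ terms of an infinite i.i.d. sequence. These form a Poisson process. Let $n_i(s)$ count the wins of $i$ up to time $s$. Its intensity is $m\mu_i$, where $\mu_i=\mathbb P(\tau\in\cdot\,,I=i)$.

**Step 1: concentration.** Let $\psi_i(s)\in[0,1]$ be predictable in $s$. For each real $\theta$, the process
$$\exp\Big(\sum_i\int_0^s\theta\psi_i\,dn_i-m\sum_i\int_0^s(e^{\theta\psi_i}-1)\,d\mu_i\Big)$$
is the standard exponential martingale. Take $\theta=\pm\sqrt{\Lambda/m}$ and use $e^y\le1+y+y^2$ for $|y|\le1$. By Ville's inequality, with probability at least $1-2e^{-\Lambda}$,
$$\sup_s\Big|\sum_i\int_0^s\psi_i\Big(\frac{dn_i}m-d\mu_i\Big)\Big|\le2\sqrt{\Lambda/m}\le\alpha.\tag{8}$$

We use (8) for $\psi=\mathbf 1$, for each $\psi=e_i$, and for the process defined in Step 2. Together with the event $n'>n$, this accounts for the stated failure probability.

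**Step 2: a smoothed comparison.** Let $\sigma_c(y)=\ell^{-1}(\ell(y)-c)$, applied coordinatewise to vectors. Define
$$\Psi(s)=\frac1\rho\int_0^\rho H(\sigma_c\hat u(s)\vee u(s))\,dc,\qquad\psi_i(s)=\frac1\rho\int_0^\rho\mathbf 1\{\sigma_c\hat u_i(s-)>u_i(s)\}\,dc.$$
The process $\psi$ is predictable. By (H3), $H$ is $1$-Lipschitz in $\ell_1$, so $\Psi(0)\le K/m$.

Between observations, $\hat u$ is constant. Lemma 14 then bounds the increase of $\Psi$ by $\sum_i\int(1-\psi_i)\,d\mu_i$.

Now consider an observation with winner $i$ that moves $\hat u$ from $v$ to $v'$. Since $\sigma_c'\le e^c\le1+2c$, property (H3) gives
$$g_i(\sigma_cz)\,\sigma_c'(z_i)\le g_i(z)+3Lc$$
at every interior point $z$. Integrating from $v$ to $v'$ yields
$$H(\sigma_cv')-H(\sigma_cv)\le\frac1m+3L\rho\,(v_i'-v_i).$$

By (H2), this also bounds the jump of $H(\sigma_c\hat u\vee u)$. That jump is zero unless $\sigma_cv_i'>u_i(s)$. The fraction of $c\in[0,\rho]$ satisfying this inequality is at most $\psi_i(s)+(\ell(v_i')-\ell(v_i))/\rho$. Hence $\Psi$ jumps by at most
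$$\frac{\psi_i(s)}m+\frac{\ell(v_i')-\ell(v_i)}{m\rho}+3L\rho\,(v_i'-v_i).$$

Each $\hat u_i$ increases by at most $1$ in total, and each $\ell(\hat u_i)$ by at most $2\log m$. Sum all the increments, and use (8) together with $\sum_i\mu_i[0,s]=H(u(s))$. This gives
$$\Psi(s)\le H(u(s))+\frac Km+\alpha+\frac{2K\log m}{m\rho}+3KL\rho\le H(u(s))+7\alpha.$$

Removing the shift costs at most $K\rho\le\alpha$. Moreover, (H1) and (8) give
$$H(\hat u(s))\ge\min\Big\{\frac1m\sum_in_i(s),\ 1-\frac1m\Big\}\ge H(u(s))-\alpha.$$
Therefore, for every $s$,
$$H(\hat u(s)\vee u(s))\le\min\{H(u(s)),H(\hat u(s))\}+a.\tag{9}$$

**Step 3: the upper band.** Inequality (9) gives $u_i\le\bar u_i$. By (H2), the definition of $\bar u_i$, and (9),
$$H(u\vee\bar u_ie_i)\le H(u\vee\hat u\vee\bar u_ie_i)\le H(u\vee\hat u)+a\le H(u)+2a.$$
This proves (2).

**Step 4: validity of the lower band.** By (8), on every interval the number of wins of $i$, divided by $m$, is within $a$ of the interval's $\mu_i$-mass.

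Suppose $p>k$, and let $y=s_{p-k}$. Then $\mu_i(y,s]\ge k/m-a\ge2a$. If $\hat u_i(y)\ge u_i(s)$, then (1) gives
$$H(\hat u(y)\vee u(y))-H(u(y))\ge\mu_i(y,s]\ge2a,$$
contradicting (9). Thus $\underline u_i(s)\le u_i(s)$.

**Step 5: tightness of the lower band.** If $p\le2k$, the probability in (3) is at most $2k/m+a\le8a=\eta$. Otherwise let $y=s_{p-k}$ and $y'=s_{p-2k}$. There are two cases.

Suppose $\hat u_i(y)=1-1/m$. The event in (3) then implies $H(u(\tau))>1-1/m$. This has probability $1/m$, because $H(u(\cdot))$ is the continuous distribution function of $\tau$.

Suppose instead $\hat u_i(y)<1-1/m$. Then each of the $k$ wins of $i$ in $(y',y]$ raised $H(\hat u)$ by exactly $1/m$. Applying (H2) to each raise and telescoping gives
$$H(\hat u(y')\vee\hat u_i(y)e_i)-H(\hat u(y'))\ge k/m>a.$$
By (9), this forces $u_i(y')<\hat u_i(y)$. The event in (3) therefore requires $\tau\in(y',s]$. Its probability is at most $\mu_i(y',s]\le2k/m+a\le\eta$.

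Finally, apply the second inequality of Lemma 14 on $(0,s]$ with $w=\underline u(s)$. Summing (3) over $i$ gives (4). ∎

### A.4 Proof of Lemma 6

The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990) states that $\mathbb P(\|\hat f-f_S\|_\infty>\eta)\le2e^{-2n\eta^2}$. With Theorem 5, each batch therefore fails with conditional probability at most $6Ke^{-\Lambda}=T^{-2}$. The complement of $\mathcal E$ contributes at most $1$ to the regret.

Work on $\mathcal E$. Assume $T\ge d$, since otherwise the bound is trivial.

**Regret within an episode.** Put $D=f^\circ-f_S$, and suppose the episode reaches level $j$. For every $k<j$, the set $\{D>3\varepsilon_k\}$ then has measure less than $2^{k-J}$. Setting $\varepsilon_{-1}=2\varepsilon_0\ge1$, we have
$$D\le3\varepsilon_{j-1}+\sum_{k=0}^{j-1}3\varepsilon_{k-1}\mathbf 1\{D>3\varepsilon_k\}.$$
Integrate and use optimism. Each round at level $j$ has regret at most
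$$6\varepsilon_j+6J\varepsilon_J+K/T.$$
Over an episode whose last level is $j$, the first term sums to at most $12\varepsilon_02^j$.

**Number of episodes.** An episode stopped by the test at level $j$ is $(x,j)$-significant for a set of $x$ of measure at least $2^{j-J}$. Integrating hypothesis 2 over $x$ shows that there are at most $d2^{J-j}$ such episodes. At most $T/4^J$ episodes complete level $J$, and at most one is cut short by the horizon.

Consequently,
$$\mathcal R(T)\le12\varepsilon_02^J\big((J+1)d+1\big)+(6J+12)T\varepsilon_J+K+1.$$
The claim follows from $\sqrt{T/d}\le2^J\le2\sqrt{T/d}$. ∎

### A.5 Proof of Theorem 7

On $\mathcal E$ we have $b_i(x)\ge1-F_i(x)$, so optimism holds. It remains to count significant episodes.

Fix $x$ and $j$. Put $u_i=1-F_i(x)$ and $\eta=\eta(4^j)$. We may assume $4^j\le T$, so that $\eta\ge K/T$. For $y\ge u_i$, define
$$\xi_{S,i}(y)=H_S(u\vee ye_i)-H_S(u),\qquad z_i(y)=\ell([y])-\ell([u_i]),$$
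where $[\,\cdot\,]$ clips its argument to $[1/T,1-1/T]$. The function $z_i$ takes values in $[0,2\log T]$ and does not depend on $S$.

Let $h_0=1/(2L\log(eT))$. We claim that
$$z_i(y)\le z_i(y')+\min\{z_i(y'),h_0\}\quad\Longrightarrow\quad\xi_{S,i}(y)\le6\xi_{S,i}(y')+3/T.\tag{10}$$

By continuity, we may assume that the other coordinates of $u$ are interior. Let $q(z)=\ell^{-1}(\ell([u_i])+z)$. Let $g(z)$ be $\partial_iH_S$ evaluated at $u$ with coordinate $i$ replaced by $q(z)$. Put $G(z)=\int_0^zgq'$. Then
$$G(z_i(y))\le\xi_{S,i}(y)\le G(z_i(y))+2/T.$$

Let $0\le h\le h_0$. If $g(z+h)\ge1/T$, Assumption 1 gives
$$\log\frac e{g(z)}\le e^{Lh}\log\frac e{g(z+h)}\le\log\frac e{g(z+h)}+1.$$
So in all cases $g(z+h)\le e\,g(z)+1/T$. Also $q'(z+h)\le e^{1/2}q'(z)$.

For $h=\min\{z,h_0\}$, compare the integral of $gq'$ over $[z,z+h]$ with its integral over $[z-h,z]$. This gives $G(z+h)\le6G(z)+1/T$, which proves (10).

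Now consider a significant episode. Let $b$ and $b'$ be the upper bounds at $x$ before and after it. By (H2),
$$9K\eta<H_S(b)-H_S(u)\le\sum_{i\in S}\xi_{S,i}(b_i).$$
Some $i$ therefore has $\xi_{S,i}(b_i)>9\eta$. Since $G(z)\le z$, this implies $z_i(b_i)\ge1/T$. By (2), $\xi_{S,i}(b_i')\le\eta$.

By (10), the quantity $z_i(b_i)$ either falls by $h_0$ or halves during the episode. It never increases, so this happens $O(L\log^2T)$ times for each arm.

Lemma 6 now applies with $d=O(NL\log^2T)$ and $\varepsilon_0=O(K^2\sqrt{L\Lambda})$. ∎

### A.6 Proof of Theorem 8

The null instance has independent uniform outcomes. Each alternative has joint density $1-\theta\chi$, with $0<\theta\le1/2$.

For part 1, use the $P=N$ alternatives $\chi=1-2x_i$. Under alternative $i$, arm $i$ has distribution function $x-\theta x(1-x)$. Call an action *good* if it contains $i$. Each action is good for $Q=K$ alternatives.

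For part 2, use the $P=\binom NK$ alternatives $\chi=\prod_{i\in A}(1-2x_i)$ with $|A|=K$. Only $A$ is good, so $Q=1$. Its maximum has distribution function $x^K-\theta x^K(1-x)^K$. Also,
$$\partial_iC_A(v)=\Big(\prod_{j\ne i}v_j\Big)\Big(1-\theta(1-2v_i)\prod_{j\ne i}(1-v_j)\Big).$$
The logarithms of these two factors have logit gradients of norm at most $\log(e/\partial_iC_A)$ and $3/2$, respectively. Hence $L=3$ suffices.

In each case a good action gains $\beta_K\theta$ in mean reward, for some $\beta_K>0$. Every other action has the same outcome law as under the null. One play of a good action contributes divergence at most $-\mathbb E_0\log(1-\theta\chi)\le\theta^2$.

For some alternative, the expected number of good plays under the null is at most $QT/P\le T/2$. Take $\theta=\frac14\sqrt{P/(QT)}$. By the chain rule and Pinsker's inequality, the expected number of good plays under that alternative is at most $3T/4$. Its regret is therefore at least $\beta_K\theta T/4$. ∎

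## Appendix B. Omitted Proofs in Section 6

### B.1 Proof of Lemma 9

**The potential.** By (5), every set $A$ satisfies $\sum_{i\in A}\log(u_i/M)\le\log(1/M)$. Equality holds for a maximizing set. Such a set therefore contains every $i$ with $u_i>M$ and no $i$ with $u_i<M$. For this set,
$$H(u)=\sum_{i\in A}u_i-(|A|-1)M(u).$$

Outside a null set, the maximizer is locally constant, and differentiation gives
$$g_i(u)=(1-M(u)/u_i)_+.\tag{11}$$
The function $H$ is locally Lipschitz and the right side of (11) is continuous. So (11) holds throughout the open cube. In particular, $H$ is nondecreasing and extends continuously to the closed cube.

We have $\max_iu_i\le H(u)\le\sum_iu_i$ and $H(\mathbf 1)=1$, which gives (H1).

Since $M$ is nondecreasing, $g_i$ is nonincreasing in the other coordinates. Thus $H$ is submodular. Submodularity and monotonicity give (H2).

The function $\log(M/u_i)$ is $3$-Lipschitz in the sup norm of $\log u$, and hence in logit distance. Since $y\mapsto(1-e^y)_+$ is $1$-Lipschitz, (H3) holds with $L=3$.

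**The race.** Suppose first that every $F_i$ takes values in $(0,1)$. Then
$$\prod_{i\in A}U_i\le\Big(\prod_{i\in S}F_i\Big)^{|A|-1},$$
with equality for $A=S$. It follows that
$$M(U)=\prod_iF_i,\qquad g_i(U)=1-F_i,\qquad H(U)=\sum_iU_i-(K-1)\prod_iF_i.\tag{12}$$
The last expression is the probability that at most one bid exceeds $x$.

For $y\in[s,s']$, consider the path $v(y)=U(s)\vee U_A(y)$. It satisfies $v(y)\le U(y)$, with equality on $A$. Therefore $g_i(v(y))\ge1-F_i(y)$ for $i\in A$. The chain rule gives
$$H(U(s)\vee U_A(s'))-H(U(s))\ge\sum_{i\in A}\int_s^{s'}(1-F_i)\,dU_i.$$
For bid distributions, the right side is the probability that the price lies in $(s,s']$ and the winner is in $A$. This is (1).

The ratio $M(u)/u_i$ is nonincreasing in $u_i$. So $H$ is convex in each coordinate, which gives (6).

For general $F_i$, apply these deterministic calculations to $\zeta+(1-2\zeta)F_i$ and let $\zeta\downarrow0$. ∎

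### B.2 Proof of Theorem 10

Take $\Lambda=\log(6Kn/\delta)$. By (2) and (6),
$$(1-F_i(x))(\bar u_i(x)-U_i(x))\le\eta.$$
Since $1-F_i$ is nonincreasing, (3) gives
$$\eta\ge\int_0^x\mathbf 1\{U_i(y)>\underline u_i(x)\}(1-F_i(y))\,dU_i(y)\ge(1-F_i(x))(U_i(x)-\underline u_i(x)).$$
Adding the two inequalities proves (7).

Now assume the density bounds. For $x>1-\varepsilon/B$, estimate $F_i(x)$ by $1$.

For $x\in[p,1-\varepsilon/B]$, we have $1-F_j(x)\ge\varepsilon/B^2$ and $U_j(x)\ge\gamma$. Thus
$$0\le\log(\bar u_j/U_j)\le\zeta:=\frac{2\eta B^2}{\varepsilon\gamma}.$$
Substitute $\bar u$ for $U$ in the identity $F_i=(\prod_jU_j)^{1/(K-1)}/U_i$. This changes its logarithm by at most $2\zeta$. It suffices to choose $n$ so that $\zeta\le\varepsilon/4$. ∎

### B.3 Proof of Lemma 11

Work in the open orthant, and drop the subscript $S$. Put
$$G_i=1-e^{-\lambda_i},\qquad\Gamma=\sum_iG_i,\qquad M=\prod_i(1-G_i),\qquad w_i=G_iU_i.$$
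For a direction $\Delta$, let $y_i=\sum_{j\ne i}\Delta_j$. By (12), the directional derivatives are
$$\varphi'=\sum_iw_iy_i,\qquad\varphi''=\frac M{K-1}\Big(\sum_iy_i\Big)^2-\sum_iU_iy_i^2.\tag{13}$$

Write $\sum_iy_i=\varphi'/\Gamma+\sum_i(1-w_i/\Gamma)y_i$. By Cauchy–Schwarz,
$$\Big(\sum_iy_i\Big)^2\le\Big[\frac{2\varphi}{\Gamma^2}+\sum_i\frac{(1-w_i/\Gamma)^2}{U_i}\Big]\Big[\frac{\varphi'^2}{2\varphi}+\sum_iU_iy_i^2\Big].$$

A union bound gives $\varphi\le\sum_{i<j}G_iG_j$, so $2\varphi+\sum_iG_i^2U_i\le\Gamma^2$. Also $\sum_i1/U_i=(K-\Gamma)/M$. Using $M\ge1-\Gamma$, the first bracket is therefore at most
$$\frac{K-\Gamma}M-1\le\frac{K-1}M.$$

Substituting into (13) gives $\varphi''\le\varphi'^2/(2\varphi)$, which is concavity of $\sqrt\varphi$. Continuity extends it to the boundary. ∎

### B.4 Proof of Theorem 12

Set
$$D=\lceil4N\log_2T\rceil,\qquad d=2D,\qquad\kappa=30K^3\sqrt D\log T.$$
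Work on $\mathcal E$ and fix $x$. Let $\lambda_i^*=\min\{-\log F_i(x),\log T\}$.

Each $U_{S,i}(\lambda^*)$ either equals the true $U_i(x)$ or lies between $U_i(x)$ and $1/T$. Hence $\lambda^*\in\mathcal P(x)$. Moreover,
$$\varphi_S(\lambda^*)\le f_S(x)\le\varphi_S(\lambda^*)+K/T.$$
This proves optimism.

**Effect of a batch.** Fix $j$ with $4^j\le T$. Put $\eta=\eta(4^j)\ge K/T$ and $\varepsilon=\kappa\eta$. After a level-$j$ batch on $S$, every $\lambda\in\mathcal P(x)$ satisfies
$$\varphi_S(\lambda)\le\varphi_S(\lambda^*)+2K\eta,\tag{14}$$
$$|\langle\nabla\varphi_S(\lambda^*),\lambda-\lambda^*\rangle|\le\omega:=6K^2\eta\log T.\tag{15}$$

Inequality (14) follows from (4) and monotonicity of $H$.

For (15), use (13) at $\lambda^*$ with $\Delta=\lambda-\lambda^*$. Both $U_{S,i}(\lambda)$ and $U_{S,i}(\lambda^*)$ lie in $[\underline u_i,\bar u_i+1/T]$. Also $1-e^{-\lambda_i^*}\le1-F_i(x)$. By (7),
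$$w_i|1-e^{-y_i}|\le3\eta.$$
Now use $|y|\le(1+|y|)|1-e^{-y}|$ and $|y_i|\le K\log T$, and sum over $i$.

At the start of a significant episode, some $\lambda\in\mathcal P(x)$ has $\varphi_S(\lambda)>\varphi_S(\lambda^*)+\varepsilon$. Put $\beta=\varepsilon/(16K^2)$, and note that $\beta\ge2K\eta$. We count two kinds of significant episodes.

**Case 1: $\varphi_S(\lambda^*)\le\beta$.** Let $q_i=\max_{\lambda\in\mathcal P(x)}(1-e^{-\lambda_i})$. Before the episode, a union bound gives distinct $i,i'\in S$ with $q_iq_{i'}>2\varepsilon/K^2$.

After the episode, take points of $\mathcal P(x)$ attaining the new values of $q_i$ and $q_{i'}$. Their midpoint lies in $\mathcal P(x)$. By concavity of $1-e^{-\lambda}$, it has $\varphi_S\ge q_iq_{i'}/4$. Inequality (14) then gives
$$q_iq_{i'}\le8\beta=\varepsilon/(2K^2).$$

One of the two numbers has therefore halved, from a value exceeding $1/T$. There are at most $N(1+\log_2T)\le D$ episodes of this kind.

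**Case 2: $\varphi^*:=\varphi_S(\lambda^*)>\beta$.** By Lemma 11,
$$\langle\nabla\varphi_S(\lambda^*),\lambda-\lambda^*\rangle\ge2\sqrt{\varphi^*}\big(\sqrt{\varphi^*+\varepsilon}-\sqrt{\varphi^*}\big)\ge\frac\varepsilon{5K}=\sqrt D\,\omega.\tag{16}$$

We finish with the elliptical potential argument (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013). Suppose there are $D$ such episodes. For the $k$th, let $p_k$ be the gradient and $\Delta_k$ the difference in (16). Then $\|p_k\|_2^2\le K$ and $\|\Delta_k\|_2^2\le N\log^2T$. Define
$$V_k=\frac{\omega^2}{N\log^2T}\,I+\sum_{l<k}p_lp_l^\top.$$

By (15), $\Delta_k^\top V_k\Delta_k\le D\omega^2$. By (16) and Cauchy–Schwarz, $p_k^\top V_k^{-1}p_k\ge1$. So the determinant at least doubles at each step. Bounding the determinant through the trace gives
$$2^D\le\Big(1+\frac{DK\log^2T}{\omega^2}\Big)^N\le(1+T^3)^N<T^{4N}.$$
Here we used $D\le T$, which holds because the $D$ episodes occurred. This contradicts the definition of $D$.

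Lemma 6 therefore applies with $d=2D$ and $\varepsilon_0=\widetilde O(K^4\sqrt N)$. ∎

### B.5 Proof of Theorem 13

The revenue at reserve $p$ is
$$r(p)=p\Big(1-\prod_iF_i(p)\Big)+\int_p^1f_S(x)\,dx.$$
The density bounds give $r(1/2)\ge1/(4B)$ and $r(p)\le KB(1-p)$. An optimal reserve therefore lies in $[0,p_{\max}]$, where $p_{\max}=1-1/(4KB^2)$. On this interval, $1-F_i\ge1/(4KB^3)$.

Restrict attention to the multiples of $1/T$ in this interval. Rounding a reserve down loses at most $1/T$ per round.

**Removing the reserve by simulation.** Suppose we post $p$. If the payment exceeds $p$, keep the observation. Otherwise we know that all bidders, or all except the winner, bid below $p$. Give those bidders fresh independent uniform bids on $[0,p]$, and compute the resulting winner and second-highest bid.

The result is an exact observation of an auction without a reserve. Its bids are independent, with continuous distribution functions that agree with $F_i$ on $[p,1]$.

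**Estimating larger reserves.** The function $M$ in (5) is $2$-Lipschitz in the sup norm. Indeed, almost everywhere its nonnegative partial derivatives sum to
$$\sum_{i\in A}\frac M{(|A|-1)u_i}\le2,$$
where $A$ is the maximizing set. By (7) and (12), $M(\bar u(x))$ estimates $\prod_iF_i(x)$ within $16KB^3\eta(n)$ on $[p,p_{\max}]$.

The DKW inequality estimates the integral in $r$ within $\eta(n)$. Thus $n$ rounds at reserve $p$ estimate the revenue of every reserve in $[p,p_{\max}]$ within $17KB^3\eta(n)$.

**Elimination.** We follow the scheme of Cesa-Bianchi et al. (2015), with $\Lambda=\log(6KT^2)$. In phase $j$, post the smallest surviving reserve for $4^j$ rounds. Put $\delta_j=17KB^3\eta(4^j)$. Discard every reserve whose estimate is more than $2\delta_j$ below the best surviving estimate.

With probability at least $1-1/T$, all estimates are accurate. On this event the best grid reserve always survives, and every survivor of phase $j$ is within $4\delta_j$ of it. The regret is therefore
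$$O\Big(1+\sum_{j:\,4^j\le T}4^{j+1}\delta_j\Big)=\widetilde O\big(K^2B^3\sqrt T\big).\qquad∎$$
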